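\documentclass[10pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}

\title[Linear convergence of dual block gradient ascent]{A short proof of linear convergence of dual block gradient ascent for quantum optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Randig and von Renesse that dual block gradient ascent solves entropically regularised quantum optimal transport at a linear rate. The proof covers their step sizes and every starting point, yields explicit constants, and needs no derivative of a matrix function, no compactness argument and no duality theorem.
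\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Static quantum optimal transport asks for the state of least energy among all states of a composite system with two prescribed marginals, cf.\ \cite{CGP23} and \cite{DPT21}. For the problem regularised by the von Neumann entropy, duality and the convergence of a Sinkhorn-type iteration were established in \cite{FGP23}, and both were extended to other regularisations in \cite{CGMP26}.

Randig and von Renesse \cite{RvR25} replaced the implicit Sinkhorn updates by explicit gradient steps and proved linear convergence. Theirs is the only proof of this theorem known to us. It relies on the duality theorem of \cite{FGP23}, on Hessian bounds obtained from the integral formula for the derivative of the matrix exponential, and on two eigenvalue estimates. The rate comes from a Polyak--\L{}ojasiewicz inequality, for which the gradient on the space of tensor sums is computed, and convergence itself is shown separately by compactness. Related block methods in classical transport are also treated through Polyak--\L{}ojasiewicz inequalities in \cite{GNR26} and \cite{BLS26}. The abstract theorem in the latter paper assumes such an inequality and a Lipschitz gradient on a convex set containing the iterates, so applying it here would leave these to be proved.

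Our proof uses one algebraic identity between two iterates, Equation \eqref{eq:identity}, and bounds its remainder term by inequalities between real numbers. For consecutive iterates, the identity shows that the dual functional improves. The reason is that a step raises the top eigenvalue of the exponent by at most $1$, and that $e<3$. In particular, we need not check first that the step stays in a region where a Hessian bound is valid, a point left implicit in \cite[Cor.\ 3.3]{RvR25}. For arbitrary iterates, the same identity gives the Cauchy property and the rate together. No optimiser has to be known in advance, and the direction in which the dual functional is constant needs no special treatment.

Several ideas are borrowed. Playing the gain of one sweep against strong convexity, while comparing the gradients at successive half-steps, is the scheme of Beck and Tetruashvili \cite{BT13}, which also underlies \cite{RvR25}. Carlier \cite{Car22} combined it with scalar estimates on the exponential to analyse the classical Sinkhorn algorithm. The passage from numbers to traces is the standard proof of Klein's inequality, cf.\ \cite[Sec.\ 2]{Pet94} and \cite[Thm.\ 2.11]{Car10}. The upper bound in Lemma \ref{lem:spectrum} is that of \cite[Lemma B.2]{RvR25}, which builds on \cite{CGMP26}. Optimisers are obtained as limits of the iterates in \cite{BLS26} as well. Everything we use is proved below.

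\section{Setting and statement of the results}

\subsection{Operators and states}
Let $\Hh_1,\Hh_2$ be Hilbert spaces of finite dimensions $d_1,d_2$. We write $H(\Hh)$ for the real vector space of self-adjoint operators on $\Hh$, with inner product $\langle A,B\rangle=\tr(AB)$ and associated norm $\|\cdot\|$. Inequalities between operators refer to the positive semi-definite order, and a number stands for that multiple of the identity. A state is an operator $\Gamma\geq0$ of trace $1$. Functions act on operators through the spectral theorem, with $0\log0=0$.

\subsection{Tensor sums and marginals}
The tensor sums $U\oplus V=U\otimes\id+\id\otimes V$ with $U\in H(\Hh_1)$, $V\in H(\Hh_2)$ form a linear subspace of $H(\Hh_1\otimes\Hh_2)$. The partial traces are determined by
\[
\langle\tr_2\Gamma,U\rangle=\langle\Gamma,U\otimes\id\rangle,\qquad
\langle\tr_1\Gamma,V\rangle=\langle\Gamma,\id\otimes V\rangle,
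\]
and they preserve the order. A coupling of two states $\rho$ and $\sigma$ is a state $\Gamma$ on $\Hh_1\otimes\Hh_2$ with $\tr_2\Gamma=\rho$ and $\tr_1\Gamma=\sigma$.

\subsection{The primal and dual functionals}
Fix $\varepsilon>0$, a Hamiltonian $C\in H(\Hh_1\otimes\Hh_2)$ and states $\rho,\sigma$ on $\Hh_1,\Hh_2$. As in \cite{RvR25}, we take $\rho$ and $\sigma$ positive definite. (Otherwise one first restricts to their supports, whose tensor product carries every coupling.) Put
\[
\omega=\rho\otimes\sigma,\qquad p=\lambda_{\min}(\omega)>0,\qquad X(U,V)=\frac{U\oplus V-C}{\varepsilon}.
\]
The primal problem is to minimise $F$ over the couplings of $\rho$ and $\sigma$, and the dual problem is to maximise $D$ over $H(\Hh_1)\times H(\Hh_2)$, where
\begin{align*}
F(\Gamma)&=\tr(C\Gamma)+\varepsilon\tr(\Gamma\log\Gamma),\\
D(U,V)&=\tr(U\rho)+\tr(V\sigma)-\varepsilon\tr e^{X(U,V)}+\varepsilon.
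\end{align*}

\subsection{The algorithm}
We study the iteration of \cite[Alg.\ 2.2]{RvR25}.

\begin{algorithm}[Dual block gradient ascent]\label{alg:bga}
Start from any $U_0\in H(\Hh_1)$ and $V_0\in H(\Hh_2)$.
\begin{enumerate}
\item Let $\beta\geq0$ solve $e^\beta-\beta-1=\bigl(\tr(\omega C)-D(U_0,V_0)\bigr)/\varepsilon$.
\item For $n=0,1,2,\ldots$ set
\begin{align*}
U_{n+1}&=U_n+\frac{\varepsilon e^{-\beta}}{d_2}\left(\rho-\tr_2e^{X(U_n,V_n)}\right),\\
V_{n+1}&=V_n+\frac{\varepsilon e^{-\beta}}{d_1}\left(\sigma-\tr_1e^{X(U_{n+1},V_n)}\right).
\end{align*}
\end{enumerate}
\end{algorithm}

The right-hand side in step (1) is non-negative by Lemma \ref{lem:spectrum}, so $\beta$ is well defined. In practice one stops once the two marginal errors in parentheses fall below a tolerance. The theorem concerns the infinite sequence and implies that every positive tolerance is reached.

\subsection{The convergence theorem}
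The following is \cite[Thm.\ 3.5]{RvR25}, with explicit constants added. We make no attempt to optimise them.

\begin{thm}[Linear convergence]\label{thm:main}
In Algorithm \ref{alg:bga}, $U_n\oplus V_n$ converges to a tensor sum $\hat U\oplus\hat V$. The pair $(\hat U,\hat V)$ maximises $D$, and $\hat\Gamma=e^{X(\hat U,\hat V)}$ solves the primal problem. With $\kappa=\exp(e^\beta/p)$ and $q=1-1/(20\kappa)$, one has for all $n\geq0$
\begin{equation}\label{eq:rate}
\|U_n\oplus V_n-\hat U\oplus\hat V\|\leq9\varepsilon\kappa\,q^{n/2},\qquad
\|e^{X(U_n,V_n)}-\hat\Gamma\|\leq9e^\beta\kappa\,q^{n/2}.
\end{equation}
In particular, with $-\log0=+\infty$,
\[
\liminf_{n\to\infty}-\frac1n\log\|e^{X(U_n,V_n)}-\hat\Gamma\|\geq-\frac12\log q>0.
\]
\end{thm}

The last assertion does not depend on the choice of norm. To compare operators that do not commute, we use the next lemma, in which
\[
R(X,Y)=\tr\left(e^Y-e^X-e^X(Y-X)\right).
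\]

\begin{lemma}[Scalar inequalities under the trace]\label{lem:trace}
Let $X,Y\in H(\Hh_1\otimes\Hh_2)$ and $b,c\in\R$.
\begin{enumerate}
\item[(i)] If $X\leq b$ and $Y\leq b+1$, then $R(X,Y)\leq\frac34e^b\|Y-X\|^2$.
\item[(ii)] If $X,Y\geq c$, then $R(X,Y)\geq\frac12e^c\|Y-X\|^2$.
\item[(iii)] If $X,Y\leq b$, then $\|e^Y-e^X\|^2\leq e^{2b}\|Y-X\|^2$.
\item[(iv)] If $Y\geq0$, then $\tr(Y\log Y-Y-XY+e^X)\geq0$.
\end{enumerate}
\end{lemma}

\section{Proof of Lemma \ref{lem:trace} and Theorem \ref{thm:main}}

We first prove the lemma. Then we rewrite the algorithm in terms of the exponent $X$ and compare its iterates with one another.

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Let $(\xi_i)$ and $(\zeta_j)$ be orthonormal eigenbases of $X$ and $Y$, with eigenvalues $x_i$ and $y_j$. For any real functions $g,h$ on the respective spectra,
\[
\tr\bigl(g(X)h(Y)\bigr)=\sum_{i,j}|\langle\xi_i|\zeta_j\rangle|^2\,g(x_i)h(y_j).
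\]
Once the squared norms are expanded, each claim is a linear inequality between traces of this form. The weights are non-negative and independent of $g,h$, so it suffices to treat real numbers $x,y$. Taylor's formula gives
\[
e^y-e^x-e^x(y-x)=(y-x)^2\int_0^1(1-t)\,e^{(1-t)x+ty}\,\mathrm{d}t.
\]
In (i) the integral is at most $\int_0^1(1-t)e^{b+t}\,\mathrm{d}t=(e-2)e^b<\frac34e^b$, and in (ii) it is at least $\frac12e^c$. Claim (iii) is the mean value theorem. Claim (iv) is clear for $y=0$, and for $y>0$ it is $y(e^t-t-1)\geq0$ with $t=x-\log y$.
\end{proof}

Set $X_{2n}=X(U_n,V_n)$, $X_{2n+1}=X(U_{n+1},V_n)$ and
\[
f(X)=\tr e^X-\langle\omega,X\rangle-1.
\]
Then $D(U,V)=\tr(\omega C)-\varepsilon f(X(U,V))$, so step (1) says $f(X_0)=e^\beta-\beta-1$. Step (2) reads
\begin{equation}\label{eq:step}
X_{k+1}=X_k+P_kG_k,\qquad G_k=e^{-\beta}\left(\omega-e^{X_k}\right),
\end{equation}
where $P_kZ=d_2^{-1}(\tr_2Z)\otimes\id$ for even $k$ and $P_kZ=d_1^{-1}\id\otimes(\tr_1Z)$ for odd $k$. By the definition of the partial traces, these maps are the orthogonal projections onto $H(\Hh_1)\otimes\id$ and $\id\otimes H(\Hh_2)$. They preserve the order and fix the identity. We abbreviate
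\[
a_k=e^{-\beta}f(X_k),\qquad s_k=\|X_{k+1}-X_k\|=\|P_kG_k\|.
\]
The definitions of $f$ and $R$ give, for all $k$ and $m$,
\begin{equation}\label{eq:identity}
a_k-a_m+e^{-\beta}R(X_k,X_m)=\langle G_k,X_m-X_k\rangle.
\end{equation}

\begin{lemma}[Location of the spectrum]\label{lem:spectrum}
One has $f\geq0$. If $f(X)\leq f(X_0)$, then $\beta-\log\kappa\leq X\leq\beta$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_{\max}(X)$. Since $\omega$ is a state, $f(X)\geq e^\lambda-\lambda-1\geq0$. As $e^t-t-1$ is strictly increasing for $t\geq0$, the bound $f(X)\leq e^\beta-\beta-1$ forces $\lambda\leq\beta$. Thus $\beta-X\geq0$, and
\[
p\tr(\beta-X)\leq\langle\omega,\beta-X\rangle=\beta+1+f(X)-\tr e^X\leq e^\beta.
\]
Hence $\beta-X\leq e^\beta/p=\log\kappa$.
\end{proof}

\begin{corollary}[Gain in one step]\label{cor:gain}
For all $k$, one has $\beta-\log\kappa\leq X_k\leq\beta$ and $a_k-a_{k+1}\geq\frac14s_k^2$.
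\end{corollary}

\begin{proof}
Suppose that $a_k\leq a_0$, as is the case for $k=0$. Lemma \ref{lem:spectrum} gives the bounds on $X_k$. From $G_k\leq\omega\leq1$ we get $P_kG_k\leq1$, so $X_{k+1}\leq\beta+1$. For $m=k+1$, the right-hand side of \eqref{eq:identity} is $\langle G_k,P_kG_k\rangle=s_k^2$, while $e^{-\beta}R(X_k,X_{k+1})\leq\frac34s_k^2$ by Lemma \ref{lem:trace}(i). Therefore $a_k-a_{k+1}\geq\frac14s_k^2$. In particular $a_{k+1}\leq a_0$, and the claim follows by induction.
\end{proof}

\begin{proposition}[Two steps control all later ones]\label{prop:two}
For all $m\geq k$,
\begin{equation}\label{eq:key}
a_k-a_m+\frac{1}{4\kappa}\|X_m-X_k\|^2\leq20\kappa\,(a_k-a_{k+2}).
\end{equation}
\end{proposition}

\begin{proof}
The difference $Z=X_m-X_k$ is a tensor sum $A\oplus B$. Split it orthogonally into $Z'=P_kZ$ and $Z''=Z-Z'$. Then $Z''$ lies in the range of $P_{k+1}$: for even $k$ it equals $\id\otimes(B-d_2^{-1}\tr B)$, and odd $k$ is symmetric. Moreover, $\|G_k-G_{k+1}\|\leq s_k$ by Corollary \ref{cor:gain} and Lemma \ref{lem:trace}(iii). Hence
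\begin{align*}
\langle G_k,Z\rangle
&=\langle P_kG_k,Z'\rangle+\langle G_k-G_{k+1},Z''\rangle+\langle P_{k+1}G_{k+1},Z''\rangle\\
&\leq(2s_k+s_{k+1})\|Z\|
\leq\kappa(2s_k+s_{k+1})^2+\frac{1}{4\kappa}\|Z\|^2.
\end{align*}
By Corollary \ref{cor:gain} and Lemma \ref{lem:trace}(ii),
\[
(2s_k+s_{k+1})^2\leq5(s_k^2+s_{k+1}^2)\leq20(a_k-a_{k+2}),\qquad
e^{-\beta}R(X_k,X_m)\geq\frac{\|Z\|^2}{2\kappa}.
\]
Inserting these three estimates into \eqref{eq:identity} gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The sequence $(a_k)$ is non-increasing and non-negative, and $a_0<1$. So $\Delta_k=a_k-\lim_m a_m$ tends to $0$, and $\Delta_0<1$. Both $a_k-a_m$ and the norm term in \eqref{eq:key} are non-negative. Keeping one of them at a time, and letting $m\to\infty$ in the first case, we obtain
\[
\Delta_k\leq20\kappa(\Delta_k-\Delta_{k+2}),\qquad
\|X_m-X_k\|^2\leq80\kappa^2\Delta_k\quad(m\geq k).
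\]
The first inequality says $\Delta_{k+2}\leq q\Delta_k$, whence $\Delta_{2n}\leq q^n$. By the second, $(X_k)$ is a Cauchy sequence whose limit $\hat X\leq\beta$ satisfies $\|X_{2n}-\hat X\|\leq9\kappa q^{n/2}$. The tensor sums form a closed subspace, so $\hat X=X(\hat U,\hat V)$ for some $\hat U,\hat V$. This proves the first bound in \eqref{eq:rate}, and Lemma \ref{lem:trace}(iii) gives the second.

It remains to show optimality. Passing to the limit in \eqref{eq:step} along even and along odd $k$ shows that $\hat\Gamma=e^{\hat X}$ has the same partial traces as $\omega$. Being positive, it is a coupling. For every coupling $\Gamma$ and every $X=X(U,V)$, we have $\tr(U\rho)+\tr(V\sigma)=\tr((\varepsilon X+C)\Gamma)$, and so
\[
F(\Gamma)-D(U,V)=\varepsilon\tr\left(\Gamma\log\Gamma-\Gamma-X\Gamma+e^X\right)\geq0
\]
by Lemma \ref{lem:trace}(iv). The trace vanishes for $\Gamma=\hat\Gamma$ and $X=\hat X$. Therefore
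\[
D(U,V)\leq F(\hat\Gamma)=D(\hat U,\hat V)\leq F(\Gamma)
\]
for all $U,V$ and all couplings $\Gamma$.
\end{proof}

\end{document}
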